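# A Short Proof of the Error Bound for DNN-based MoM-GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the non-asymptotic error bound of Xie, Xu, Yao and Zhang for the median-of-means generative adversarial network (MoM-GAN) with contaminated data. A median of block means lies between two ordinary sample means, each taken over a union of clean blocks. Consequently, one union bound controls both the statistical error of the median and the generator error. The resulting bound has explicit constants and a better dependence on the number of blocks. We also state the conventions on biases and weight norms that the original theorem needs, and we avoid a gap in its Rademacher complexity estimate.

## 1 Introduction

A generative adversarial network (GAN) [Goodfellow et al., 2014] fits a distribution by comparing averages of test functions over real and generated samples. When the real sample contains outliers, the generator learns them too. Staerman et al. [2021] therefore replaced the average over the real sample by a median of means (MoM).

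Xie et al. [2022, Theorem 3.1] studied this MoM-GAN estimator for ReLU deep neural networks (DNNs) and bounded its error in Hölder integral probability metrics. Their proof counts deviating blocks through a smoothed indicator, symmetrizes twice, and solves an implicit inequality for the deviation level. A separate three-step argument treats the generator error. We show that both arguments can be replaced by one comparison between a median and two means.

### 1.1 Contributions

- We reduce the effect of the outliers to a deterministic inequality (Lemma 3.1). After it, only empirical measures of i.i.d. samples remain.
- We recover the theorem of Xie et al. with explicit constants (Theorem 3.1 and Remark 1). For $K$ blocks and $n$ observations, the term $K/\sqrt n$ improves to $\sqrt{K/n}$, and the network complexity is no longer multiplied by $\sqrt K$.
- We use none of the lemmas proved by Xie et al. The existence statement also needs no DNN approximation theory. Two published approximation results are quoted only to cover, in addition, the network sizes used in their proof.

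### 1.2 Related Works

**GAN-based Methods.** Huang et al. [2022] split the error of a GAN into approximation and statistical errors. Our decomposition follows theirs, that of Xie et al., and the usual argument for minimum distance estimators [Donoho and Liu, 1988]. The piecewise linear generator is due to Yang et al. [2022]. That shallow networks can approximate uniformly on all of $\mathbb R^p$ is known [van Nuland, 2024], and we prove the case we need directly.

Lemma 3.2 uses the layer-peeling argument of Neyshabur et al. [2015], see also Golowich et al. [2018]. It also uses the classical integral representation behind the Wasserstein distance on the line, see Bobkov and Ledoux [2019].

**Robust Learning Methods.** Uniform MoM bounds in terms of Rademacher complexity appear in Lugosi and Mendelson [2019] and Lecué and Lerasle [2020]. The latter paper uses the smoothed indicator. Laforgue et al. [2021] handled outliers by counting clean blocks, and Staerman et al. [2021] obtained MoM bounds over the Lipschitz class.

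Controlling the means of all large subsamples at once is standard in robust statistics [Diakonikolas et al., 2019], and is called resilience by Steinhardt et al. [2018]. Hopkins et al. [2020] relate median-type conditions to conditions on reweighted samples. We apply the subsample idea to unions of blocks, where it works at once because the discriminators are bounded.

Section 2 describes the estimator and Section 3 states the results. Section 4 concludes, and Section 5 contains the proofs.

### 1.3 Preliminaries and Notations

Let $\Omega=[0,1]^p$. We write $g_\#\nu$ for the law of $g(z)$ when $z\sim\nu$, and $\mathcal W_1$ for the Wasserstein-1 distance. For a function class $\mathcal F$, put
$$d_{\mathcal F}(\rho,\rho')=\sup_{f\in\mathcal F}|\mathbb E_\rho[f]-\mathbb E_{\rho'}[f]|.$$
The class $\mathrm{Lip}(\mathbb R^p,J,1)$ consists of the $J$-Lipschitz functions from $\mathbb R^p$ to $[-1,1]$.

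Let $b=s+q$ with $s\in\mathbb N_0$ and $q\in(0,1]$. The evaluation class $\mathcal H=\mathcal H^b(\Omega)$ consists of the restrictions to $\Omega$ of functions on $\mathbb R^p$ whose partial derivatives of order at most $s$ are bounded by $1$, and whose partial derivatives of order $s$ are $q$-Hölder with constant $1$.

Let $\sigma(u)=u\vee0$ act coordinatewise. For $L\ge1$, the class $\mathcal{NN}(N,L)$ consists of the maps
$$x\mapsto W_L\,\sigma\bigl(W_{L-1}\cdots\sigma(W_0\tilde x)\bigr),\qquad \tilde x=(x,1),\tag{1.1}$$
with at most $N+1$ units in each hidden layer. The extra unit can carry the constant $1$, and identity layers can be inserted. So this class contains the usual networks with biases of width at most $N$ and depth at most $L$.

We use three textbook facts. Here $\widehat\rho$ is the empirical measure of i.i.d. $y_1,\dots,y_\ell\sim\rho$, and the $\xi_i$ are independent uniform signs.

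- *Symmetrization* [van der Vaart and Wellner, 1996, Lemma 2.3.1]: $\mathbb E\,d_{\mathcal F}(\rho,\widehat\rho)\le\frac2\ell\,\mathbb E\sup_{f\in\mathcal F}|\sum_i\xi_if(y_i)|$.
- *Contraction* [Ledoux and Talagrand, 1991, Theorem 4.12]: for bounded $A\subset\mathbb R^\ell$, we have $\mathbb E\sup_{a\in A}|\sum_i\xi_i\sigma(a_i)|\le2\,\mathbb E\sup_{a\in A}|\sum_i\xi_ia_i|$.
- *Bounded differences* [McDiarmid, 1989]: if $|f|\le1$ for all $f\in\mathcal F$, then changing one $y_i$ changes $d_{\mathcal F}(\rho,\widehat\rho)$ by at most $2/\ell$. Hence, for $u>0$,
$$\mathbb P\Bigl\{d_{\mathcal F}(\rho,\widehat\rho)>\mathbb E\,d_{\mathcal F}(\rho,\widehat\rho)+\sqrt{2u/\ell}\Bigr\}\le e^{-u}.\tag{1.2}$$

## 2 MoM-GAN Method

### 2.1 Data and DNN Model Assumptions

Fix a partition of $\{1,\dots,n\}$ into $K$ blocks $B_1,\dots,B_K$ of equal size. The assumptions are those of Xie et al. [2022].

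**A.1** *Outside a fixed set of $\varepsilon n$ indices, the observations $x_1,\dots,x_n\in\mathbb R^p$ are i.i.d. from a distribution $\mu$ on $\Omega$. The remaining observations, called outliers, are arbitrary.*

**A.2** *The number $K_S$ of sane blocks, meaning blocks without outliers, satisfies $K_S\ge\eta K$, where $\eta=\eta(\varepsilon)>1/2$. We write $\gamma=1-(2\eta)^{-1}$.*

**A.3** *The parameter $\theta=(W_0,\dots,W_L)$ of each network lies in the set $\Theta$ defined by $\sum_l\|W_l\|_F^2\le r^2$ and $\max_l\|W_l\|_{\rm op}\le M$.*

### 2.2 The MoM-GAN Estimator

The generator and discriminator classes are
$$\mathcal G=\{g\in\mathcal{NN}(N_{\mathcal G},L_{\mathcal G}):g(\mathbb R)\subseteq\Omega\},\qquad \mathcal D=\mathcal{NN}(N_{\mathcal D},L_{\mathcal D})\cap\mathrm{Lip}(\mathbb R^p,J,1),$$
with parameters restricted by A.3. Negating the last matrix shows that $\mathcal D=-\mathcal D$.

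Let $\mathrm{MoM}_K[f]$ be a median of the $K$ block means $\frac Kn\sum_{i\in B_k}f(x_i)$. Any convention for the median will do, since we use only that at most $\lfloor K/2\rfloor$ block means lie strictly on either side of it.

Let $z_1,\dots,z_m$ be i.i.d. from a distribution $\nu$ on $\mathbb R$, with empirical measure $\widehat\nu_m$. The estimator is
$$\widehat g_{\rm MG}\in\arg\min_{g\in\mathcal G}F(g),\qquad F(g)=\sup_{d\in\mathcal D}\bigl\{\mathrm{MoM}_K[d]-\mathbb E_{\widehat\nu_m}[d\circ g]\bigr\}.\tag{2.1}$$

## 3 Main Results

Let $\mathcal P$ be the set of probability measures on $\Omega$ with at most $(1-\varepsilon)n$ atoms. The two classes have the deterministic approximation errors
$$\mathcal E_{\mathcal D}=\sup_{h\in\mathcal H}\inf_{d\in\mathcal D}\|h-d\|_{L^\infty(\Omega)},\qquad \mathcal E_{\mathcal G}=\sup_{\rho\in\mathcal P}\inf_{g\in\mathcal G}d_{\mathcal D}(\rho,g_\#\nu).$$
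Put $\mathcal E=2\mathcal E_{\mathcal D}+\mathcal E_{\mathcal G}$, and define
$$\kappa=(2r/M)^{L_{\mathcal D}-1}\wedge e^{r^2/M^2},$$
$$J(N,L)=(s+1)p^{s+1/2}L(NL)^{((4b-4)\vee0)/p}\bigl(1260N^2L^22^{L^2}+19s7^s\bigr).$$

**Theorem 3.1 (Non-asymptotic Bound).** *Assume A.1–A.3. Let $\nu$ be absolutely continuous, with $Z_m:=\mathbb E\max_{i\le m}|z_i|<\infty$.*

*(i) For all widths and depths, and all $J,r,M,t>0$, with probability at least $1-e^{-K}-e^{-t}$,*
$$d_{\mathcal H}\bigl(\mu,(\widehat g_{\rm MG})_\#\nu\bigr)\le\mathcal E+24\kappa rM^{L_{\mathcal D}}\sqrt{\frac p{\gamma n}}+9\sqrt{\frac K{\gamma n}}+\frac{8Z_m\,rM^{L_{\mathcal D}+L_{\mathcal G}+1}}{\sqrt m}+3\sqrt{\frac tm}.\tag{3.1}$$

*(ii) Fix $C_p>0$. There are architectures with $N_{\mathcal G}\ge7p+1$, $L_{\mathcal G}\ge2$, $J=J(N_{\mathcal D},L_{\mathcal D})$ and*
$$(1-\varepsilon)n\le\frac{N_{\mathcal G}-p-1}2\Bigl\lfloor\frac{N_{\mathcal G}-p-1}{6p}\Bigr\rfloor\Bigl\lfloor\frac{L_{\mathcal G}}2\Bigr\rfloor+2,\qquad n\le\Bigl(\frac{N_{\mathcal D}L_{\mathcal D}}{C_p}\Bigr)^2,\tag{3.2}$$
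*for which $\mathcal E\le Cn^{-b/p}$ whenever A.3 admits a certain finite list of approximating networks. The list depends on neither $\mu$ nor the sample, and $C$ depends only on $p,b,C_p$. One may prescribe any generator size satisfying these conditions and any depth $L_{\mathcal D}\ge1$.*

**Remark 1 (The original statement).** Xie et al. assert that there are classes of the sizes in (ii) for which the error is at most
$$\begin{aligned}&O(n^{-b/p})+O\Bigl(\frac1{\sqrt n}\Bigl[rM^{L_{\mathcal D}}\sqrt{L_{\mathcal D}}+\sqrt{\tfrac K{1-\varepsilon}}\Bigr]\Bigr)+O\Bigl(\sqrt{\tfrac{KL_{\mathcal D}}n}\,\frac{M^{L_{\mathcal D}}}\gamma\Bigr)\vee O\Bigl(\frac K{\sqrt{\gamma n}}\Bigr)\\&\qquad+O\Bigl(r\sqrt{\tfrac{L_{\mathcal D}+L_{\mathcal G}}m}\,M^{L_{\mathcal D}+L_{\mathcal G}}+\sqrt{\tfrac tm}\Bigr)\end{aligned}\tag{3.3}$$
with probability at least $1-e^{-K/32}-2e^{-K\gamma^2/(8\eta)}-e^{-t}$. In the last display of their proof, the third $O$ absorbs a factor $r$, and the last $O$ absorbs $MZ_m$.

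This follows from Theorem 3.1. Our probability is larger. Since $\gamma\le1\le K$, the first three terms of (3.1) are bounded by the first, third and fourth $O$, respectively. The remaining two are bounded by the last $O$. Their variance assumption is automatic, because $|d|\le1$.

The choice $L_{\mathcal D}=1$ gives $\kappa=1$, so the existence statement holds with no factor absorbed beyond theirs. At every depth, $\kappa\le e$ if $r\le M$. In the remaining cases $\kappa$ is bounded in terms of $r/M$ alone, and it enters only the constant that already depends on $r$.

**Remark 2 (Conventions).** Three points are implicit in the original, and each is needed.

1. The bound (3.3) is defined only when $\eta>1/2$.
2. The networks need biases, as they have in the approximation results that Xie et al. quote. A bounded ReLU network without biases is zero by homogeneity.
3. A.3 must admit the approximating networks, which the original proof assumes without comment. For example, let $M=1/2$, and let $\mu$ and $\nu$ be uniform on $\Omega$ and $[0,1]$. Every generator then satisfies $\|g\|_2\le\sqrt2/8$ on $[0,1]$. Testing against a multiple of the first coordinate shows that the error stays bounded away from zero. Yet (3.3) tends to zero as $n,m\to\infty$ with $K,t$ fixed.

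When $M\ge1$, the bare existence statement survives without the third convention, because $L_{\mathcal D}\ge4n/r^2$ makes (3.3) exceed the trivial bound $2$. We make no use of this.

We now state the ingredients of the proof. Put
$$j=K_S-\lfloor K/2\rfloor,\qquad \ell=jn/K.$$
By A.2, $j\ge(\eta-\frac12)K=\eta\gamma K$, and so
$$\ell\ge\gamma n/2.\tag{3.4}$$
Let $\mathcal S$ be the family of all unions of $j$ sane blocks. For $S\in\mathcal S$, let $\widehat\mu_S$ be the empirical measure of the $\ell$ inliers $(x_i)_{i\in S}$. Define
$$\Delta=\max_{S\in\mathcal S}d_{\mathcal D}(\mu,\widehat\mu_S),\qquad\Delta'=d_{\mathcal D\circ\mathcal G}(\nu,\widehat\nu_m).$$

**Lemma 3.1 (Error Decomposition).** *Whatever the values of the outliers,*
$$d_{\mathcal H}\bigl(\mu,(\widehat g_{\rm MG})_\#\nu\bigr)\le\mathcal E+3\Delta+2\Delta'.$$

The right-hand side involves neither a median nor an outlier. Its two random terms concentrate by (1.2), and the next lemma bounds the relevant expectations.

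**Lemma 3.2 (Expected Statistical Errors).** *For each $S\in\mathcal S$,*
$$\mathbb E\,d_{\mathcal D}(\mu,\widehat\mu_S)\le4\kappa rM^{L_{\mathcal D}}\sqrt{\frac{p+1}\ell},\qquad\mathbb E\Delta'\le\frac{4Z_m\,rM^{L_{\mathcal D}+L_{\mathcal G}+1}}{\sqrt m}.$$

**Remark 3 (The factor $\kappa$).** Lemma 3.2 of Xie et al. would replace $\kappa$ by $\sqrt{L_{\mathcal D}}$ at every depth. We neither prove nor use that estimate. Its proof replaces each $f(x_i)$ by an upper bound inside a sum with random signs, which is not a valid use of contraction. The same step would give complexity $O(n^{-1/2})$ to the class of all 1-Lipschitz functions vanishing at $0$, whereas the true order for uniform data is $n^{-1/p}$ when $p\ge3$. Shamir [2026] gives a width-free bound with polynomial dependence on $r/M$ at all depths, at the slower rate $n^{-1/4}$ up to logarithms.

**Proposition 3.1 (Approximation Errors).** *The conclusion of Theorem 3.1(ii) holds for every generator size allowed there and for either of the following discriminators:*

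*(a) any depth $L_{\mathcal D}\ge1$, and any width $N_{\mathcal D}$ that is sufficiently large in terms of $n,p,b,C_p$;*

*(b) the sizes used in the proof of Xie et al., namely*
$$N_{\mathcal D}=49(s+1)^23^pp^{s+1}N\lceil\log_2N\rceil,\qquad L_{\mathcal D}=15(s+1)^2L\lceil\log_2L\rceil+2p,\tag{3.5}$$
*for any integers $N\ge6$ and $L\ge2$ with $NL\ge C_p\sqrt n$.*

**Remark 4 (Rates).** The norms of the approximating networks depend on $n$, and neither Xie et al. nor we estimate them. Reading the rate $n^{-b/p}\vee n^{-1/2}$ from (3.1) or (3.3) therefore treats $r$ and $M$ as constants.

The norms disappear from the data terms if $\mathcal D$ is reduced to the discriminators on the list and their negatives. Lemma 3.1 and (5.1) below apply unchanged to this class, and now $d_{\mathcal D}\le d_{\mathcal H}+O(n^{-b/p})$ for measures on $\Omega$. For $p\ne2b$, Huang et al. [2022, Section 2.2.3] show that $\mathbb E\,d_{\mathcal H}(\mu,\widehat\mu_S)=O(\ell^{-b/p}\vee\ell^{-1/2})$. For this modified estimator, the first three terms of (3.1) can thus be replaced by
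$$O\bigl((\gamma n)^{-b/p}+\sqrt{K/(\gamma n)}\bigr),$$
with a constant depending only on $p,b,C_p$.

## 4 Conclusion

For bounded discriminators, the analysis of the MoM-GAN reduces to that of at most $2^K$ clean subsamples, each of size at least $\gamma n/2$. The union bound over them costs $\sqrt{K/(\gamma n)}$, and this yields the theorem of Xie et al. It would be useful to determine the smallest $r$ and $M$ for which $\mathcal E=O(n^{-b/p})$, and the best possible $\kappa$ for deep discriminators.

## 5 Proofs

**Proof of Theorem 3.1.** Apply (1.2) with $u=2K$ to each of the at most $2^K$ sets $S\in\mathcal S$. The expectation of $d_{\mathcal D}(\mu,\widehat\mu_S)$ is the same for all of them, and $2^Ke^{-2K}\le e^{-K}$. Apply (1.2) also to $\Delta'$, with $u=t$. With probability at least $1-e^{-K}-e^{-t}$, we obtain
$$\Delta\le\mathbb E\,d_{\mathcal D}(\mu,\widehat\mu_S)+2\sqrt{K/\ell},\qquad\Delta'\le\mathbb E\Delta'+\sqrt{2t/m}.\tag{5.1}$$
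On this event, Lemmas 3.1 and 3.2 bound the error by
$$\mathcal E+12\kappa rM^{L_{\mathcal D}}\sqrt{\frac{p+1}\ell}+6\sqrt{\frac K\ell}+\frac{8Z_m\,rM^{L_{\mathcal D}+L_{\mathcal G}+1}}{\sqrt m}+2\sqrt{\frac{2t}m}.$$
Now (3.4) and $p+1\le2p$ give (3.1). Part (ii) is Proposition 3.1(a). ∎

**Proof of Lemma 3.1.** Fix $d\in\mathcal D$. At most $\lfloor K/2\rfloor$ block means lie strictly below $\mathrm{MoM}_K[d]$, so some $j$ sane blocks have means at least $\mathrm{MoM}_K[d]$. Let $S_+$ be their union. Likewise, let $S_-$ be a union of $j$ sane blocks with means at most $\mathrm{MoM}_K[d]$. Averaging over these blocks gives
$$\mathbb E_{\widehat\mu_{S_-}}[d]\le\mathrm{MoM}_K[d]\le\mathbb E_{\widehat\mu_{S_+}}[d].$$
Hence $|\mathrm{MoM}_K[d]-\mathbb E_\mu[d]|\le\Delta$ for every $d\in\mathcal D$.

Since $\mathcal D=-\mathcal D$, it follows that $|F(g)-d_{\mathcal D}(\mu,g_\#\nu)|\le\Delta+\Delta'$ for every $g\in\mathcal G$. As $\widehat g_{\rm MG}$ minimizes $F$,
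$$d_{\mathcal D}\bigl(\mu,(\widehat g_{\rm MG})_\#\nu\bigr)\le\inf_{g\in\mathcal G}d_{\mathcal D}(\mu,g_\#\nu)+2\Delta+2\Delta'.$$
Each $\widehat\mu_S$ belongs to $\mathcal P$, so the triangle inequality through $\widehat\mu_S$ bounds the infimum by $\Delta+\mathcal E_{\mathcal G}$. Finally, approximating each $h\in\mathcal H$ by elements of $\mathcal D$ gives $d_{\mathcal H}\le2\mathcal E_{\mathcal D}+d_{\mathcal D}$ for probability measures on $\Omega$. ∎

**Proof of Lemma 3.2.**

*Step 1: the data.* Condition on $(x_i)_{i\in S}$. Let $\mathcal F_0=\{x\mapsto\tilde x\}$ and $\mathcal F_{l+1}=\{\sigma(W\phi):\phi\in\mathcal F_l,\ \|W\|_F\le1\}$. Put
$$V_l=\mathbb E_\xi\sup_{\phi\in\mathcal F_l}\Bigl\|\sum_{i\in S}\xi_i\phi(x_i)\Bigr\|_2 .$$
Since $\|\tilde x_i\|_2^2\le p+1$, we have $V_0\le\sqrt{(p+1)\ell}$. If $W$ has nonzero rows $w_k$, homogeneity of $\sigma$ gives
$$\Bigl\|\sum_i\xi_i\sigma(W\phi(x_i))\Bigr\|_2^2=\sum_k\|w_k\|_2^2\,\Bigl|\sum_i\xi_i\sigma\Bigl(\frac{w_k\cdot\phi(x_i)}{\|w_k\|_2}\Bigr)\Bigr|^2 .$$
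The weights $\|w_k\|_2^2$ sum to at most one. Therefore, by contraction,
$$V_{l+1}\le\mathbb E_\xi\sup_{\phi\in\mathcal F_l,\ \|w\|_2=1}\Bigl|\sum_i\xi_i\sigma(w\cdot\phi(x_i))\Bigr|\le2V_l .$$

Write $L=L_{\mathcal D}$, so that $V_L\le2^L\sqrt{(p+1)\ell}$. By homogeneity, every $d\in\mathcal D$ equals $\bigl(\prod_{l<L}\|W_l\|_F\bigr)W_L\phi$ for some $\phi\in\mathcal F_L$. By A.3,
$$2^L\|W_L\|_{\rm op}\prod_{l=0}^{L-1}\|W_l\|_F\le2rM^L\prod_{l=1}^{L-1}\frac{2\|W_l\|_F}M\le2\kappa rM^L .$$
The last step uses $\|W_l\|_F\le r$ for the first expression in $\kappa$, and $2u\le1+u^2\le e^{u^2}$ for the second. Thus
$$\mathbb E_\xi\sup_{d\in\mathcal D}\Bigl|\sum_{i\in S}\xi_id(x_i)\Bigr|\le2\kappa rM^L\sqrt{(p+1)\ell},$$
and symmetrization gives the first bound.

*Step 2: the noise.* A function $f=d\circ g$ involves $L_{\mathcal D}+L_{\mathcal G}+2$ matrices, each of operator norm at most $r\wedge M$. It is therefore Lipschitz on $\mathbb R$ with constant $\Lambda=rM^{L_{\mathcal D}+L_{\mathcal G}+1}$, and
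$$f(z)-f(0)=\int_{\mathbb R} f'(u)\chi_u(z)\,du,\qquad\chi_u(z)=1_{\{0<u<z\}}-1_{\{z<u<0\}}.$$
With $Z=\max_i|z_i|$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\xi\sup_f\Bigl|\sum_{i=1}^m\xi_i\bigl(f(z_i)-f(0)\bigr)\Bigr|\le\Lambda\int_{-Z}^Z\mathbb E_\xi\Bigl|\sum_{i=1}^m\xi_i\chi_u(z_i)\Bigr|\,du\le2\Lambda Z\sqrt m .$$
Subtracting $f(0)$ from each $f$ does not change $\Delta'$, so symmetrization gives the second bound. ∎

**Proof of Proposition 3.1.** Put $\delta=n^{-b/p}$. By the Arzelà–Ascoli theorem, $\mathcal H$ contains a finite $\delta$-net in $L^\infty(\Omega)$. For each $h$ in this net, we put on the list a network in $\mathcal{NN}(N_{\mathcal D},L_{\mathcal D})\cap\mathrm{Lip}(\mathbb R^p,J,1)$ within $O(\delta)$ of $h$. This gives $\mathcal E_{\mathcal D}=O(\delta)$.

*Step 1: discriminators in case (a).* Extend $h$ from $\Omega$ by reflection to a continuous function that is even and 2-periodic in each variable. By Fejér's theorem, there is a finite sum $T(x)=\sum_ka_k\cos(\pi k\cdot x)$ with $|T|\le1$ and $|T-h|<\delta$ on $\mathbb R^p$. For a Gaussian variable $\zeta$ with mean $1$ and variance $\tau^2>0$, put
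$$T_\tau(x)=\mathbb E\,T(\zeta x)=\sum_ka_k\,\psi(\pi k\cdot x),\qquad\psi(u)=e^{-\tau^2u^2/2}\cos u .$$
Then $|T_\tau|\le1$ on $\mathbb R^p$, and $\|T_\tau-h\|_{L^\infty(\Omega)}<\delta$ for small $\tau$.

Since $\psi$ vanishes at infinity, it is a uniform limit on $\mathbb R$ of compactly supported, continuous, piecewise linear functions. Each of these is a finite linear combination of functions $\sigma(u-c)$. Substituting them for $\psi$ gives networks with one hidden layer that converge to $T_\tau$ uniformly on $\mathbb R^p$. Dividing each such network $\phi$ by $1\vee\|\phi\|_\infty$ preserves this convergence. We thus obtain a network bounded by $1$ on $\mathbb R^p$ and within $\delta$ of $h$ on $\Omega$.

Only finitely many networks are chosen, and each has finite width and a finite Lipschitz constant. As $J(N_{\mathcal D},L_{\mathcal D})\ge N_{\mathcal D}$, they all belong to the required class once $N_{\mathcal D}$ is large. Taking also $N_{\mathcal D}\ge C_p\sqrt n$ gives the second condition in (3.2).

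*Step 2: discriminators in case (b).* Apply Lemma 5.1 below to each $h$ in the net. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, the error is $O((NL)^{-2b/p})=O(\delta)$. Moreover, $J(N,L)\le J(N_{\mathcal D},L_{\mathcal D})$ and $N_{\mathcal D}L_{\mathcal D}\ge NL\ge C_p\sqrt n$.

*Step 3: generators.* Since $\Omega$ is compact, $\mathcal P$ contains a finite $(\delta/J)$-net for $\mathcal W_1$. For each $\rho$ in this net, we put on the list a network $g:\mathbb R\to\Omega$ with $\mathcal W_1(\rho,g_\#\nu)\le\delta/J$. As $d_{\mathcal D}\le J\,\mathcal W_1$, this gives $\mathcal E_{\mathcal G}\le2\delta$.

To construct $g$, write $\rho=\sum_k\alpha_k\delta_{y_k}$, where $\delta_y$ denotes the point mass at $y$. Since $\nu$ has no atoms, we can cut $\mathbb R$ into consecutive intervals of $\nu$-mass $\alpha_k$. Set $g=y_k$ on the $k$th interval, except on small neighborhoods of the cut points, where we interpolate linearly.

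By convexity, $g(\mathbb R)\subseteq\Omega$. Also, $\mathcal W_1(\rho,g_\#\nu)$ is at most $\sqrt p$ times the $\nu$-mass of these neighborhoods, which can be made arbitrarily small. The function $g$ is a constant plus a linear combination of fewer than $2n$ functions $\sigma(z-c)$ with vector coefficients. So $g\in\mathcal{NN}(N_{\mathcal G},L_{\mathcal G})$ whenever $N_{\mathcal G}\ge2n$, which suffices for the existence statement. For the other generator sizes allowed by (3.2), Lemma 5.2 supplies $g$. ∎

The following two published results were used only for these additional network sizes.

**Lemma 5.1** (Huang et al., 2022, Section 2.2.2). *Let $h\in\mathcal H^b(\Omega)$, $N\ge6$ and $L\ge2$. There is a ReLU network $\phi\in\mathrm{Lip}(\mathbb R^p,J(N,L),1)$, with width and depth at most those in (3.5), such that*
$$\|\phi-h\|_{L^\infty(\Omega)}\le6(s+1)^2p^{(s+b/2)\vee1}\lfloor(NL)^{2/p}\rfloor^{-b}.$$

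**Lemma 5.2** (Yang et al., 2022, Lemma 3.2, in the form given by Huang et al., 2022, Section 2.2.1). *Let $\nu$ be absolutely continuous on $\mathbb R$, and let $N\ge7p+1$ and $L\ge2$. Let $\rho$ be a probability measure supported on at most $\frac{N-p-1}2\lfloor\frac{N-p-1}{6p}\rfloor\lfloor\frac L2\rfloor+2$ points of $\Omega$. For every $\delta'>0$, there is $g\in\mathcal{NN}(N,L)$ with $g(\mathbb R)\subseteq\Omega$ and $\mathcal W_1(\rho,g_\#\nu)<\delta'$.*
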